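\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}_{\mathsf{MC}}(\ell_{1:T},\Delta)}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hl}{\widehat{\ell}}

\title{A Short Proof of the Regret Bound for\\ Bandits with Metric Movement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adversarial multi-armed bandit problem in which the learner
also pays the distance between her consecutive actions. Koren, Livni and
Mansour showed that on a $k$-point metric space of covering complexity $\C$
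the minimax regret is $\widetilde\Theta(\max\{\C^{1/3}T^{2/3},\sqrt{kT}\})$.
Their upper bound rests on a hierarchical algorithm for tree metrics. We give
a short, elementary proof that uses no trees. The actions are placed on a short
tour, \textsc{Exp3} is run in blocks, and in each block the learner goes once
around the tour from a random starting point. The usual analysis of
\textsc{Exp3} then gives the explicit bound
$5(\C\ln^2k)^{1/3}T^{2/3}+\sqrt{3kT\ln k}$ for every metric and every horizon.
\end{abstract}

\section{Introduction}

In the Multi-Armed Bandit (MAB) problem a learner chooses one of $k$ actions
in each of $T$ rounds, and sees the loss of that action alone. She aims to do
nearly as well as the best fixed action. When changing actions is free, the
\textsc{Exp3} algorithm \cite{ACFS} has regret $O(\sqrt{kT\ln k})$. It draws a
fresh action in every round, however, which is expensive when the actions are
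points of a metric space and the learner pays for the distance she travels.

Koren, Livni and Mansour \cite{KLM} determined the price of these movement
costs. Their main theorem gives an efficient algorithm with regret
$\widetilde O(\max\{\C^{1/3}T^{2/3},\sqrt{kT}\})$, where $\C$ is defined by the
covering numbers of the metric, and earlier lower bounds imply that this rate
is optimal. The proof dominates the metric by a hierarchically well-separated
tree, adjusts the depth of the tree, and runs the Slowly Moving Bandit (SMB)
algorithm of \cite{KLMpricing} on it. SMB freezes the probabilities of large
subtrees by adding recursively defined, randomly signed corrections to its loss
estimates. The estimates must then be truncated, their bias and variance
bounded level by level, and a lazy sampling rule justified separately.

The purpose of this paper is to prove the same theorem without any of these
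steps. We arrange the actions along a tour of length $L$ and keep the
distribution $p$ of \textsc{Exp3} fixed for a block of $B$ rounds. Picture $p$
as a roulette wheel whose slots are in tour order. A pointer starts at a
uniformly random position and advances by $1/B$ of a turn in each round. This
has three consequences.
\begin{itemize}[nosep]
\item In every round the action has law $p$, so the ordinary loss estimates
are unbiased.
\item Action $i$ is played at most $Bp(i)+1$ times in the block, so the
second-moment term of \textsc{Exp3} is $B+k$ per round. Holding a single action
for the whole block would give $Bk$.
\item The learner goes around the tour once, so she pays $O(L)$ per block for
movement.
\end{itemize}
The regret is therefore $O(\sqrt{(B+k)T\ln k}+LT/B)$. A pigeonhole argument
gives a tour with $L\le4\C\ln k$, and it remains only to choose $B$.

The complete proof is in Sections \ref{sec:sweep} and \ref{sec:finite}, and
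relies on no outside result. We also derive the two companion results of
\cite{KLM}: the bound for Lipschitz losses on infinite spaces, and the matching
lower bound. As in \cite{KLM}, the former is a discretization and the latter is
a reduction to the lower bounds of \cite{ACFS,DDKP}. Our simplification
concerns the upper bound.

\subsection{Related Work}

For unit switching costs, Arora, Dekel and Tewari \cite{ADT} obtained regret
$\widetilde O(k^{1/3}T^{2/3})$ by holding one action throughout each block.
Dekel, Ding, Koren and Peres \cite{DDKP} proved this optimal up to logarithmic
factors, and Gan \cite{Gan} recently determined those factors. Metric costs
were treated in \cite{KLMpricing} for the interval and the complete binary
tree, and in \cite{KLM} in general. We know of no other proof for general
metrics and adversarial losses.

The closest algorithm to ours is that of Chen and Al Kontar \cite{CK}. For
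Bayesian optimization and stochastic bandits, they select a batch of actions
and visit it along a traveling salesman path. In their setting the order of a
batch does not affect its expected loss. Against an adversary it does, and this
is the reason for our random starting point.

The other ingredients also have precedents. Reading a distribution at equally
spaced points with one random offset is systematic sampling, due to Madow
\cite{Madow}. Cesa-Bianchi, Dekel and Shamir \cite{CDS} schedule exploration
inside a block at dependent times with uniform marginals, and Gan \cite{Gan}
applies a random cyclic shift to a block shared by two actions. The rate
$\sqrt{(B+k)T\ln k}$ is known for \textsc{Exp3} with feedback delayed by $B$
rounds \cite{CGMM}; see also \cite{EKMM} on batched adversarial bandits.
Bounding the length of a tour through closest pairs and insertions is a
classical technique \cite{RSL,Steele}. Our contribution is the observation that
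systematic sampling along a tour keeps the delayed-feedback rate while moving
little, and that this suffices for the theorem of \cite{KLM}.

\section{Problem Setup and Background}

\subsection{Multi-armed Bandits with Movement Costs}

The learner knows the horizon $T$ and a metric space $(K,\Delta)$ of actions,
in which all distances are at most $1$. An oblivious adversary fixes loss
functions $\ell_1,\dots,\ell_T\colon K\to[0,1]$. In round $t$ the learner
plays a possibly random action $i_t\in K$ and observes only $\ell_t(i_t)$. Her
\emph{movement regret} is
\[
\Reg=\E\Bigl[\sum_{t=1}^T\ell_t(i_t)+\sum_{t=2}^T\Delta(i_{t-1},i_t)\Bigr]
-\inf_{i\in K}\sum_{t=1}^T\ell_t(i).
\]

\subsection{Basic Definitions in Metric Spaces}

\begin{definition}[Covering complexity \cite{KLM}]
An \emph{$\epsilon$-cover} of $K$ is a subset $S\subseteq K$ such that every
point of $K$ is at distance at most $\epsilon$ from some point of $S$. Let
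$N_\epsilon(K)$ be the least size of an $\epsilon$-cover. The \emph{covering
complexity} of $K$ is
\[
\C=\sup_{0<\epsilon<1}\epsilon\,N_\epsilon(K).
\]
\end{definition}

\begin{definition}[Tour]
A \emph{tour} of a $k$-point metric space is a cyclic ordering of its points.
If the points are numbered $1,\dots,k$ in this order, its \emph{length} is
$L=\sum_{j=1}^k\Delta(j,j+1)$, where $k+1$ stands for $1$.
\end{definition}

Two distinct points split a tour into two paths between them, so no distance
exceeds $L/2$.

\section{Main Results}

\subsection{Finite Metric Spaces}

We prove the main theorem of \cite{KLM} in the following explicit form.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $(K,\Delta)$ have $k\ge2$ points, diameter at most $1$ and covering
complexity $\C$. For every $T\ge1$ there is an efficient algorithm that, on
every loss sequence, achieves
\[
\Reg\le5(\C\ln^2k)^{1/3}T^{2/3}+\sqrt{3kT\ln k}
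=\widetilde O\bigl(\max\{\C^{1/3}T^{2/3},\sqrt{kT}\}\bigr).
\]
\end{theorem}

The bound is tight up to logarithmic factors for each metric of diameter $1$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $(K,\Delta)$ have $k\ge2$ points, diameter $1$ and covering complexity
$\C$, and let $T\ge\max\{k,6\}$. Every algorithm has a loss sequence on which
\[
\Reg=\Omega\bigl(\max\{\C^{1/3}T^{2/3}/\ln T,\ \sqrt{kT}\}\bigr),
\]
with an absolute implied constant.
\end{theorem}

The proof is in Appendix \ref{app:lower}. A condition such as $T\ge k$ is
needed, since a learner who never moves has regret at most $T$. In \cite{KLM}
the lower bound is stated for the packing complexity, in which $N_\epsilon(K)$
is replaced by the largest number of disjoint closed $\epsilon$-balls. Each such
ball meets every $\epsilon$-cover, so the packing complexity is at most $\C$
and Theorem \ref{thm:lower} implies that version.

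\subsection{Infinite Metric Spaces}

\begin{theorem}\label{thm:infinite}
Let $(K,\Delta)$ have diameter at most $1$, and suppose that
$N_\epsilon(K)\le A\epsilon^{-d}$ for all $0<\epsilon<1$, where $d\ge1$. For
every $T\ge2$ there is an algorithm that, on every sequence of $1$-Lipschitz
losses, achieves
\[
\Reg=O\bigl(T^{\frac{d+1}{d+2}}\ln^{2/3}T\bigr),
\]
with an implied constant depending only on $A$ and $d$.
\end{theorem}

In \cite{KLM} this result is phrased for spaces of upper Minkowski dimension
$d$, that is, $\limsup_{\epsilon\to0}\ln N_\epsilon(K)/\ln(1/\epsilon)=d$, and
its proof starts from the covering bound assumed above. If only the dimension
is known, the covering bound holds for every exponent larger than $d$, and the
regret is $O(T^{\frac{d+1}{d+2}+\gamma})$ for any fixed $\gamma>0$.

\section{Algorithms}

We first bound the regret in terms of the length of a given tour, and then
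show that every finite metric space has a short tour.

\subsection{Tours: The Sweep Algorithm}\label{sec:sweep}

Number the actions $1,\dots,k$ along a tour of length $L$.

\begin{center}
\setlength{\fboxsep}{6pt}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{The \textsc{Sweep} algorithm.}\\
Input: an integer $B\ge1$ and a learning rate $\eta>0$.\\
Split the rounds into blocks $I_1,\dots,I_M$ of $B$ consecutive rounds (the
last may be shorter), and let $p_1$ be uniform on $K$.\\
For $b=1,\dots,M$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Cut the circle $\mathbb R/\mathbb Z$ into consecutive half-open arcs of
lengths $p_b(1),\dots,p_b(k)$, and draw a fresh uniform point $U_b$ of the
circle.
\item In each round $t\in I_b$, play the action $i_t$ whose arc contains the
\emph{pointer} $U_b+t/B$.
\item For all $i\in K$, set
\[
\hl_b(i)=\frac1{p_b(i)}\sum_{t\in I_b:\;i_t=i}\ell_t(i_t),
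\qquad
p_{b+1}(i)=\frac{p_b(i)\,e^{-\eta\hl_b(i)}}{\sum_jp_b(j)\,e^{-\eta\hl_b(j)}}.
\]
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:sweep}
With $\eta=\sqrt{2\ln k/((B+k)T)}$, the \textsc{Sweep} algorithm guarantees
\[
\Reg\le\sqrt{2(B+k)T\ln k}+\frac{3LT}{2B}.
\]
\end{theorem}

\begin{proof}
Let $\E_b$ denote expectation given $U_1,\dots,U_{b-1}$. These variables
determine $p_b$, and conditionally on them the pointer is uniform on the circle
in each round of $I_b$.

\emph{Movement.} Suppose that $t-1$ and $t$ both lie in $I_b$. Between these
rounds the pointer advances by $1/B$, so it crosses the boundary between arcs
$j$ and $j+1$ with probability $1/B$. By the triangle inequality,
$\Delta(i_{t-1},i_t)$ is at most the sum of $\Delta(j,j+1)$ over the boundaries
crossed. Hence $\E_b[\Delta(i_{t-1},i_t)]\le L/B$. There are also $M-1\le T/B$
moves between blocks, each of cost at most $L/2$. The expected movement cost is
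thus at most $3LT/(2B)$.

\emph{Estimates.} In each round of $I_b$, action $i$ is played with conditional
probability $p_b(i)$. As the losses are fixed in advance, linearity of
expectation gives
\begin{equation}\label{eq:mean}
\E_b[\hl_b(i)]=\sum_{t\in I_b}\ell_t(i)\le|I_b|.
\end{equation}
The positions of the pointer in a block are distinct points of a grid of
spacing $1/B$, so at most $Bp_b(i)+1$ of them lie in the arc of $i$. Therefore
$p_b(i)\hl_b(i)\le Bp_b(i)+1$ always holds, and
\begin{equation}\label{eq:second}
\E_b\Bigl[\sum_ip_b(i)\hl_b(i)^2\Bigr]
\le\sum_i\bigl(Bp_b(i)+1\bigr)\,\E_b[\hl_b(i)]
\le(B+k)|I_b|.
\end{equation}

\emph{Losses.} What remains is the standard exponential weights calculation
\cite{ACFS}. Let $W_b=\sum_i\exp(-\eta\sum_{a<b}\hl_a(i))$, and note that
$\sum_ip_b(i)\hl_b(i)=\sum_{t\in I_b}\ell_t(i_t)$. Using
$e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln y\le y-1$, we get
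\[
\ln\frac{W_{b+1}}{W_b}=\ln\sum_ip_b(i)e^{-\eta\hl_b(i)}
\le-\eta\sum_{t\in I_b}\ell_t(i_t)+\frac{\eta^2}2\sum_ip_b(i)\hl_b(i)^2.
\]
Let $i^\star$ be a best fixed action. Since $W_1=k$ and
$\ln W_{M+1}\ge-\eta\sum_b\hl_b(i^\star)$, summing over $b$ yields
\[
\sum_{t=1}^T\ell_t(i_t)-\sum_{b=1}^M\hl_b(i^\star)
\le\frac{\ln k}\eta+\frac\eta2\sum_{b=1}^M\sum_ip_b(i)\hl_b(i)^2.
\]
Taking expectations and applying \eqref{eq:mean} and \eqref{eq:second},
\[
\E\Bigl[\sum_{t=1}^T\ell_t(i_t)\Bigr]-\sum_{t=1}^T\ell_t(i^\star)
\le\frac{\ln k}\eta+\frac\eta2(B+k)T=\sqrt{2(B+k)T\ln k}.
\]
Adding the movement cost completes the proof.
\end{proof}

\subsection{General Finite Metrics}\label{sec:finite}

\begin{lemma}\label{lem:tour}
A $k$-point metric space with diameter at most $1$ and covering complexity
$\C$ has a tour of length at most $4\C\ln k$, which can be found in polynomial
time.
\end{lemma}

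\begin{proof}
We show by induction on $n$ that every $n$-point set $S\subseteq K$ has a tour
of length at most $4\C\sum_{j=2}^n1/j$, which is at most $4\C\ln n$. For $n=1$
the length is $0$.

For $n\ge2$, let $x,y$ be a closest pair in $S$, at distance $\delta$. A ball
of radius $\epsilon<\delta/2$ contains at most one point of $S$, so
$n\le N_\epsilon(K)\le\C/\epsilon$. Letting $\epsilon\uparrow\delta/2$ gives
$\delta\le2\C/n$. Take the tour of $S\setminus\{x\}$ given by induction, and
insert $x$ between $y$ and its successor $z$ (with $z=y$ if $n=2$). The length
grows by
\[
\Delta(y,x)+\Delta(x,z)-\Delta(y,z)\le2\delta\le4\C/n,
\]
as required. The whole construction takes $k-1$ closest-pair computations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Run \textsc{Sweep} on the tour of Lemma \ref{lem:tour} with
$B=\lceil\beta\rceil$, where $\beta=(L^2T/\ln k)^{1/3}$. Since $B\ge\beta$ and
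$B+k\le\beta+3k/2$, Theorem \ref{thm:sweep} gives
\begin{align*}
\Reg&\le\sqrt{2\beta T\ln k}+\frac{3LT}{2\beta}+\sqrt{3kT\ln k}\\
&=\bigl(\sqrt2+\tfrac32\bigr)(L\ln k)^{1/3}T^{2/3}+\sqrt{3kT\ln k}.
\end{align*}
The bound follows from $L\le4\C\ln k$ and $(\sqrt2+\frac32)\,4^{1/3}<5$. Once
the tour is built, the algorithm uses $O(k)$ operations per round.
\end{proof}

\subsection{Infinite Metric Spaces}

We discretize at the same scale as \cite{KLM}.

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
Let $\epsilon=T^{-1/(d+2)}$ and let $K'$ be an $\epsilon$-cover of size
$k\le A\epsilon^{-d}$. The losses are $1$-Lipschitz, so comparing with the best
action of $K'$ in place of $K$ changes the regret by at most $\epsilon T$. If
$k=1$ we play the single point of $K'$ and are done.

Otherwise we bound the covering complexity of $K'$. For $r\le\epsilon$ we have
$rN_r(K')\le\epsilon k\le A\epsilon^{1-d}$. For $\epsilon<r<1$, cover $K$ by
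$N_{r/2}(K)$ balls of radius $r/2$, and pick a point of $K'$ from each ball
that has one. These points form an $r$-cover of $K'$, so
$rN_r(K')\le2^dAr^{1-d}\le2^dA\epsilon^{1-d}$. Thus $K'$ has covering
complexity at most $2^dA\epsilon^{1-d}$. Theorem \ref{thm:upper} applied to
$K'$, with $\ln k=O(\ln T)$, now gives
\[
\Reg\le\epsilon T+O\bigl(\epsilon^{\frac{1-d}3}T^{\frac23}\ln^{2/3}T
+\epsilon^{-\frac d2}T^{\frac12}\ln^{1/2}T\bigr).
\]
Each of $\epsilon T$, $\epsilon^{\frac{1-d}3}T^{\frac23}$ and
$\epsilon^{-\frac d2}T^{\frac12}$ equals $T^{\frac{d+1}{d+2}}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADT}
R.~Arora, O.~Dekel and A.~Tewari.
Online bandit learning against an adaptive adversary: from regret to policy
regret. In \emph{ICML}, 2012.

\bibitem{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

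\bibitem{CDS}
N.~Cesa-Bianchi, O.~Dekel and O.~Shamir.
Online learning with switching costs and other adaptive adversaries.
In \emph{NIPS}, 2013. arXiv:1302.4387.

\bibitem{CGMM}
N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour and A.~Minora.
Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.

\bibitem{CK}
Q.~Chen and R.~Al~Kontar.
The traveling bandit: a framework for Bayesian optimization with movement
costs. arXiv:2410.14533, 2024.

\bibitem{DDKP}
O.~Dekel, J.~Ding, T.~Koren and Y.~Peres.
Bandits with switching costs: $T^{2/3}$ regret.
In \emph{STOC}, 2014. arXiv:1310.2997.

\bibitem{EKMM}
H.~Esfandiari, A.~Karbasi, A.~Mehrabian and V.~Mirrokni.
Regret bounds for batched bandits. In \emph{AAAI}, 2021.

\bibitem{Gan}
C.~Gan.
Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret.
arXiv:2611.29438, 2026.

\bibitem{KLMpricing}
T.~Koren, R.~Livni and Y.~Mansour.
Bandits with movement costs and adaptive pricing.
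In \emph{COLT}, 2017. arXiv:1702.07444.

\bibitem{KLM}
T.~Koren, R.~Livni and Y.~Mansour.
Multi-armed bandits with metric movement costs.
In \emph{NIPS}, 2017. arXiv:1710.08997.

\bibitem{Madow}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20(3):333--354, 1949.

\bibitem{RSL}
D.~J. Rosenkrantz, R.~E. Stearns and P.~M. Lewis~II.
An analysis of several heuristics for the traveling salesman problem.
\emph{SIAM Journal on Computing}, 6(3):563--581, 1977.

\bibitem{Steele}
J.~M. Steele.
\emph{Probability Theory and Combinatorial Optimization}. SIAM, 1997.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Following \cite{KLM}, we restrict the game to a well-separated set of actions
and invoke two published lower bounds. The blocking reduction of \cite{ADT}
lets us use the second one for unit costs only. Neither is used anywhere else
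in this paper.

\begin{theorem}[{\cite[Theorem 5.1]{ACFS}; \cite[Theorem 2]{DDKP}}]
\label{thm:known}
Consider any randomized bandit algorithm with $n\ge2$ actions, $N$ rounds and
oblivious losses in $[0,1]$.
\begin{enumerate}[nosep,label=(\roman*)]
\item Without movement costs, its worst-case expected regret is at least
$\frac1{20}\min\{\sqrt{nN},N\}$.
\item If every switch costs $1$, the first round counts as a switch, and
$N\ge\max\{n,6\}$, then its worst-case expected regret is at least
$n^{1/3}N^{2/3}/(100\log_2N)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R$ be the worst-case movement regret of an algorithm $\A$. Part (i) gives
$R\ge\sqrt{kT}/20$, and in particular $R\ge1/10$.

We first find $\epsilon\in(0,1]$ and a set $P\subseteq K$ of $n\ge2$ points at
mutual distances at least $\epsilon$, with $\epsilon n\ge\max\{1,\C/2\}$. If
$\C\le2$, take $\epsilon=1$ and two points at distance $1$. Otherwise choose
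$\epsilon<1$ with $\epsilon N_\epsilon(K)\ge\C/2$, and let $P$ be a maximal set
with mutual distances greater than $\epsilon$. By maximality $P$ is an
$\epsilon$-cover, so $\epsilon n\ge\C/2>1$. In both cases
$m=\lceil1/\epsilon\rceil$ satisfies $m\le n\le T$ and
$n/m\ge\epsilon n/2\ge\C/4$.

We use $\A$ to build a player for the unit-cost game on $P$ with $mT$ rounds,
divided into $T$ consecutive groups of $m$ rounds. For $i\in P$ let $\ell_t(i)$
be the average loss of $i$ in group $t$, and for $i\notin P$ let $\ell_t(i)=1$.
If $\A$ chooses $i_t\in P$, the player plays $i_t$ throughout group $t$. If
not, the player keeps its current action, which is initially arbitrary. In
either case it can report $\ell_t(i_t)$ to $\A$.

The player's total loss is at most $m\sum_t\ell_t(i_t)$, and its best fixed
action has loss $m\min_{i\in K}\sum_t\ell_t(i)$. Apart from the first round and
the first visit of $\A$ to $P$, it switches only when two successive visits of
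$\A$ to $P$ are at different points. Between such visits $\A$ travels a
distance of at least $\epsilon\ge1/m$. The player therefore switches at most
$2+m\sum_{t=2}^T\Delta(i_{t-1},i_t)$ times, and its expected regret is at most
$mR+2$. By part (ii),
\[
21R\ge R+2\ge\frac{mR+2}m
\ge\frac{(n/m)^{1/3}T^{2/3}}{100\log_2(mT)}
\ge\frac{(\C/4)^{1/3}T^{2/3}}{200\log_2T}.\qedhere
\]
\end{proof}

\end{document}
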